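\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\coker}{coker}
\newcommand{\ii}{{\rm i}}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}

\begin{document}

\title[An inverse random source problem]{Uniqueness and nonuniqueness in an inverse random source problem for the time fractional diffusion equation via a winding number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time fractional diffusion equation with the source $F(t)\dot W_x$, where $\dot W_x$ is a spatial white noise. The variance of the Fourier transform of the boundary value is known to give only the Fourier modulus of $F$. We ask what is given by the variance of the boundary value itself, as a function of time. Under a mild condition at $t=0$, it determines $F$ up to sign until the first zero of an explicit convolution $b_F$ of $F$. After that zero uniqueness can fail, and we compute by how much. For an open and dense set of smooth $F$, the sources with the same variance form, near $F$, a manifold whose dimension is the net number of half turns of the curve $F+\ii b_F$ about the origin. Uniqueness is restored by a second sensor, or by observing after the source has been switched off.
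\end{abstract}

\maketitle

\section{Introduction}

Time fractional diffusion equations describe transport in media with memory, and the identification of their sources has a large literature. For a deterministic source with separated variables, the temporal factor can be recovered from the solution at one point when the spatial factor is known \cite{LZ}. The memory of the equation also makes it possible to use data collected after the source has stopped \cite{JK,Y}, or to allow an unknown initial value \cite{AY}.

When the source is random, the data are statistics of the solution. Most of the known results concern a noise in time \cite{NHZ,LLZ}. For example, if the source is $f(x)g(t)\dot W_t$, then It\^o's isometry turns the variance at a point into a linear Volterra equation for $g^2$ \cite{LWZ,FZ}. A noise in space was considered by Gong, Li, Wang and Xu \cite{GLWX}, whose model is
\begin{equation}\label{model}
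\begin{cases}
\partial_t^\alpha u-\partial_{xx}u=F(t)\dot W_x,\quad &0<x<1,\ t>0,\\
u(x,0)=0,&0\le x\le1,\\
\partial_xu(0,t)=0,\quad u(1,t)=0,&t>0.
\end{cases}
\end{equation}
Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, $W$ is a Brownian motion, and $F$ is an unknown deterministic function. They showed that the variance of the Fourier transform of $u(0,\cdot)$ determines the Fourier modulus of $F$. Since the modulus does not determine even a nonnegative pulse, they modulated the source by a mask and computed $|F|$ by PhaseLift. This was extended in \cite{FYLW} to multi-term equations with fractional noise. In both papers the statistic is formed from whole sample paths on $t>0$, and the masks require some control over the unknown source.

We ask what happens if the Fourier transform is left out. Does
\[
V_F(t)=\mathbb V[u(0,t)],\qquad 0\le t\le T,
\]
determine $F$ up to sign? Knowing $V_F$ is the same as knowing the law of $u(0,t)$ at each single time, which is all that is available if every realization can be read only once. In contrast with the case of a noise in time, the problem does not reduce to a linear equation for $F^2$. To our knowledge it has not been studied.

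The answer is governed by the function $b_F$ whose Laplace transform is $q^{-\alpha/2}\tanh(q^{\alpha/2})\hat F(q)$. It is the boundary value produced by a deterministic boundary flux $F$. We first prove that $V_F$ distinguishes all nonnegative sources. Moreover, under a mild condition at $t=0$, it determines $\pm F$ among all continuous sources until the first zero of $b_F$ (Theorems \ref{tm:pos} and \ref{tm:first}).

Our main result, Theorems \ref{tm:manifold} and \ref{tm:generic}, describes what happens afterwards. For all $F$ in an open and dense subset of $C^\infty[0,T]$, the set $\{G:V_G=V_F\}$ is, near $F$, a topological manifold of dimension
\begin{equation}\label{kappa}
\kappa(F)=\sum_{0<t<T,\ b_F(t)=0}\operatorname{sgn}\big(F(t)b_F'(t)\big).
\end{equation}
This is the net number of half turns of the curve $F+\ii b_F$. For instance, a three-parameter family of smooth sources has the same variance on $[0,4\pi]$ as $\sin t$. The terms of \eqref{kappa} can be negative, so a longer observation can destroy local uniqueness and later restore it. We also show that the ambiguity is removed, without masks, by the variance at a second point or by data taken after the source has stopped (Theorems \ref{tm:first} and \ref{tm:pulse}).

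The starting point is the polarization identity familiar from phase retrieval \cite{BCE}. It leads to a Volterra equation of the third kind whose leading coefficient is $b_F$. For linear and quadratic equations of the third kind which degenerate at the initial time we refer to \cite{AYB,JW}. Here the degeneracies are interior, they are of two types, and they move with the unknown. We prove an index formula for such equations, using a compactness argument modelled on \cite[Section 19.1]{H}. The nonlinear problem is solved by the iteration used for quasilinear hyperbolic systems \cite{K}. The inequality $\kappa\ge0$ comes from a discrete Sturm theorem \cite{S}, and the uniqueness proofs use the ideas behind the fractional maximum principle \cite{L} and energy inequality \cite{A}.

Section \ref{sec:pre} develops the fractional calculus and the index formula. Section \ref{sec:direct} examines the map $F\mapsto V_F$, and Section \ref{sec:inverse} contains the results on the inverse problem. Two examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:con} lists some open questions.

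\section{Fractional Volterra operators}\label{sec:pre}

Throughout, $0<\alpha<1$ and $\beta=\alpha/2$. Functions of $t$ are real-valued and vanish for $t<0$, and a hat denotes the Laplace transform. The sign $\lesssim$ means inequality up to a constant factor.

\subsection{The time fractional derivative}

Let $I^r$ be the Riemann--Liouville integral, $I=I^1$ and $\partial^r=I^{-r}$. For $0<\gamma<1$ and $w\in C^\infty(\mathbb R)$ vanishing for $t<0$, Marchaud's formula
\[
\partial^\gamma w(t)=\frac{\gamma}{\Gamma(1-\gamma)}\int_{-\infty}^t\frac{w(t)-w(s)}{(t-s)^{1+\gamma}}\,ds
\]
gives the inequality of \cite{A},
\begin{equation}\label{alikh}
\partial^\gamma(w^2)\le2w\,\partial^\gamma w.
\end{equation}
It also shows, for Lipschitz $a$, that $C_a=[\partial^\beta,a]$ is a weakly singular Volterra operator with
\begin{equation}\label{comm}
|C_aw|\le\|a'\|_\infty I^{1-\beta}|w|.
\end{equation}

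Let $J=(t_0,T)$ with $t_0>0$. For $r\in\mathbb R$ put $X^r=I^rL^2(J)$, with the norm $\|v\|_r=\|\partial^rv\|_{L^2(J)}$, and let $X^\infty=\bigcap_rX^r$. The space $X^r$ consists of the restrictions to $(-\infty,T)$ of the elements of $H^r(\mathbb R)$ supported in $[t_0,\infty)$. It is compactly embedded in $X^{r'}$ for $r'<r$. Its dual is $\T X^{-r}$, where $\T v(t)=v(t_0+T-t)$. The inner product of $X^0$ and this duality are denoted by $\langle\cdot,\cdot\rangle$.

An operator is \emph{causal} if it preserves the property of vanishing for $t<t'$, for every $t'$. It has \emph{order} $\mu$ if it is bounded from $X^r$ to $X^{r-\mu}$ for all $r$. A holomorphic Laplace multiplier which is $O(|q|^\mu)$ in $\Re q\ge1$ is causal of order $\mu$. Our multipliers are symbols of class $S^\mu_{1,0}$ on $\Re q=1$. Hence, after conjugation by $e^t$, the standard pseudodifferential calculus \cite[Section 18.1]{H} applies to them.

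For $\lambda>0$, the Mittag--Leffler kernel with $\hat e_\lambda(q)=(q^\alpha+\lambda)^{-1}$ has the well-known representation
\begin{equation}\label{ML}
e_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{\rho^\alpha e^{-\rho t}}{|\lambda+\rho^\alpha e^{\ii\pi\alpha}|^2}\,d\rho .
\end{equation}
The functions $\lambda e_\lambda$ are strictly positive probability densities on $(0,\infty)$, and they form an approximate identity as $\lambda\to\infty$. The symbols $\lambda q^\alpha/(q^\alpha+\lambda)$ are bounded in $S^\alpha_{1,0}$. By pseudolocality, for $F\in C[0,T]\cap C^\infty(0,T]$ and every $j$,
\begin{equation}\label{approx}
\|F-\lambda e_\lambda*F\|_{C^j(\bar J)}\lesssim\lambda^{-1}\big(\|F\|_{C[0,T]}+\|F\|_{C^{j+2}[t_0/2,T]}\big).
\end{equation}

We also use bilinear operators, causal in both arguments, of the form
\[
Q(g,v)(t)=\frac1{(2\pi\ii)^2}\iint_{\Re p=\Re q=1}n(p,q)\hat g(p)\hat v(q)e^{(p+q)t}\,dp\,dq .
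\]
We call $n$ the symbol of $Q$. For $r\ge0$ let $r^*=\max\{3,r+1\}$.

\begin{lemma}\label{lm:bil}
If $|n|\lesssim|p||q|^r+|p|^{r+1}$ with $r\ge0$, then $\|Q(g,v)\|_0\lesssim\|g\|_{r^*}\|v\|_r$. If $|n|\lesssim|p|+|q|$, then $\|Q(g,v)\|_0\lesssim\|g\|_1\|v\|_1$.
\end{lemma}

\begin{proof}
Extend $g$ and $v$ boundedly past $T$ with compact support. Apply Young's inequality $L^1*L^2\subset L^2$ on the line $\Re q=1$, together with $\|\hat v\|_{L^1}\lesssim\|v\|_1$. For the term $|p||q|^r$, put the factor containing $\hat g$ in $L^1$. For $|p|^{r+1}$ do the same if $r<1$, and put $\hat v$ in $L^1$ if $r\ge1$. In the last assertion, put the unweighted factor in $L^1$.
\end{proof}

\subsection{An equation of the third kind}

Let $\mathcal P$ be the set of triples $(a,f,K)$ such that $a,f\in H^2(J)$, $a^2+f^2>0$ on $\bar J$, $a(t_0)a(T)\ne0$, and $K$ is compact and causal on $X^0$. It carries the norm topology. The operator of a triple is
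\[
Av=\partial^\beta(av)-fv+Kv,\qquad\dom A=\{v\in X^0:av\in X^\beta\}.
\]
As a bounded map $X^0\to X^{-\beta}$, it depends continuously on the triple. In particular it is closed in $X^0$, and weak limits may be taken in equations with converging triples.

The space $X^\beta$ is a core for $A$, whatever the values of $a$ at the endpoints. Indeed, the operators $S=(1+\eta\partial^\beta)^{-1}$ tend strongly to $1$ as $\eta\downarrow0$. For $v\in\dom A$ we have $aSv=S(av)+\eta SC_aSv$, so that
\[
\partial^\beta(aSv)=S\partial^\beta(av)+(1-S)C_aSv\to\partial^\beta(av).
\]
On this core $A=a\partial^\beta-f+C_a+K$. Since $(\partial^\beta)^*=\T\partial^\beta\T$, it follows that
\begin{equation}\label{adj}
\T A^*\T\text{ is the operator of }\big(\T a,\T f,\T(C_a+K)^*\T\big)\in\mathcal P,
\end{equation}
and this triple depends continuously on $(a,f,K)$.

The next lemma expresses the fact that $a(\ii\tau)^\beta-f$ has no zero with $\tau\in\mathbb R\setminus\{0\}$.

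\begin{lemma}\label{lm:comp}
Let $(a_j,f_j,K_j)\to(a,f,K)$ in $\mathcal P$, with operators $A_j$. If $v_j\rightharpoonup0$ and $A_jv_j\to0$ in $X^0$, then $v_j\to0$ in $X^0$.
\end{lemma}

\begin{proof}
Since $K_jv_j\to0$ and $I^\beta$ is compact, $y_j:=a_jv_j=I^\beta(f_jv_j+o(1))\to0$. Thus $v_j\to0$ away from the zeros of $a$. Choose $\psi,\tilde\psi\in C_c^\infty(J\cap\{f\ne0\})$ with $\psi=1$ near these zeros and $\tilde\psi=1$ on $\supp\psi$. It remains to show that $z_j=\psi f_jv_j\to0$.

For large $j$ the functions $c_j=\tilde\psi a_j/f_j$ are bounded in $H^2(\mathbb R)$, and $c_jz_j=\psi y_j$. By \eqref{comm} on $J$, and by Marchaud's formula for $t>T$,
\[
\partial^\beta(c_jz_j)-z_j\to0\quad\text{in }L^2(\mathbb R).
\]
Let $\mathcal F$ be the Fourier transform. Fix $\tau_0\ge1$, let $\chi(\tau)$ be $0$ for $\tau\le\tau_0$, $1$ for $\tau\ge2\tau_0$ and linear in between, and put $M=\chi|\tau|^\beta$. We transform the last relation, multiply by $e^{-\ii\pi\beta/2}\chi\overline{\mathcal Fz_j}$, integrate and take imaginary parts. This gives
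\[
\Im\int M\,\mathcal F(c_jz_j)\overline{\mathcal Fz_j}\,d\tau+\sin\frac{\pi\beta}2\int\chi|\mathcal Fz_j|^2d\tau\to0 .
\]
As $c_j$ is real, the modulus of the first term is at most
\[
\iint|M(\tau)-M(\tau')|\,|\mathcal Fc_j(\tau-\tau')|\,|\mathcal Fz_j(\tau)|\,|\mathcal Fz_j(\tau')|\,d\tau d\tau'\lesssim\tau_0^{\beta-1}\|\mathcal Fc_j'\|_{L^1}\|z_j\|_0^2 .
\]
The symmetrization is justified by first replacing $M$ with $\min\{M,L\}$ and letting $L\to\infty$. Now $|\mathcal Fz_j|$ is even, and it tends to $0$ in $L^2_{\rm loc}$ because $z_j\rightharpoonup0$ with support in $J$. Hence $\limsup\|z_j\|_0^2\lesssim\tau_0^{\beta-1}$, and we let $\tau_0\to\infty$.
\end{proof}

\begin{lemma}\label{lm:stab}
The operator $A$ of a triple in $\mathcal P$ is Fredholm. Let $\Pi$ be the orthogonal projection onto $\ker A$. For the operators $\tilde A$ of all sufficiently close triples, the maps
\[
\dom\tilde A\times\ker A^*\ni(v,y)\mapsto(\tilde Av+y,\Pi v)\in X^0\times\ker A
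\]
are bijective, and their inverses are uniformly bounded in the $X^0$ norms. In particular, $\ind\tilde A=\ind A$ and $\Pi$ is injective on $\ker\tilde A$.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:comp}, $\ker A$ has finite dimension and $A$ is bounded below on its orthogonal complement. By \eqref{adj} the same holds for $A^*$. So $A$ is Fredholm, and the map is bijective for $\tilde A=A$.

Suppose that the maps are not uniformly bounded below near $A$. Then there are converging triples and unit vectors $(v_j,y_j)$ whose images tend to zero. Every weak limit point is annihilated by the map for $A$, so $v_j\rightharpoonup0$ and $y_j\to0$. This contradicts Lemma \ref{lm:comp}. By \eqref{adj}, the same argument bounds the adjoint maps from below, which gives surjectivity. Finally, the map differs from $\tilde A\oplus0$ by an operator of finite rank, which gives the index.
\end{proof}

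Assume from now on that the zeros of $a$ are simple. We call a zero \emph{positive} or \emph{negative} according to the sign of $a'f$ there, and denote the numbers of such zeros by $k_+$ and $k_-$. The reflection in \eqref{adj} exchanges the two types.

\begin{lemma}\label{lm:supp}
If $Av=0$ and $v\ne0$, then $t'=\inf\supp v$ is a positive zero of $a$.
\end{lemma}

\begin{proof}
By causality we may work on $(t',t'+\delta)$. The compression of $K$ to this interval has norm $o(1)$ as $\delta\to0$. If $a(t')\ne0$, then $av=I^\beta(fv-Kv)$ gives $\|v\|_0\lesssim\delta^\beta\|v\|_0$, a contradiction.

Suppose that $t'$ is a negative zero. Changing the sign of the triple if necessary, we have $a\ge0$ and $f\le-c<0$ on the interval. For smooth $w$ vanishing near $t'$, \eqref{alikh}, \eqref{comm} and an integration by parts give
\[
\langle\partial^\beta(aw),w\rangle\ge\frac12\int a\,\partial_tI^{1-\beta}(w^2)\,dt+\langle C_aw,w\rangle\ge-C\delta^{1-\beta}\|w\|_0^2 .
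\]
These $w$ form a core. Hence $0=\langle Av,v\rangle\ge(c-o(1))\|v\|_0^2$, again a contradiction.
\end{proof}

Let $s\in J$ with $a(s)\ne0$, and let $A'$ and $A''$ be the operators induced on $(t_0,s)$ and $(s,T)$. Restriction maps $\dom A$ onto $\dom A'$: extend $av$ in $X^\beta$, cut it off shortly after $s$, and divide by $a$. The kernel of this restriction is $\dom A''$. The snake lemma therefore gives the exact sequence
\begin{equation}\label{snake}
0\to\ker A''\to\ker A\to\ker A'\to\coker A''\to\coker A\to\coker A'\to0 .
\end{equation}

\begin{theorem}\label{tm:index}
We have $\ind A=k_+-k_-$. If $k_-=0$, then $A$ is surjective.
\end{theorem}

\begin{proof}
The second assertion is Lemma \ref{lm:supp} applied to \eqref{adj}. If $a$ has no zero, then $A$ is also injective. By \eqref{snake} and \eqref{adj}, it remains to treat a single positive zero $t_1$. We may assume that $a'(t_1)>0$ and $f(t_1)>0$. The segment from $(a,f,K)$ to $(t-t_1,1,0)$ lies in $\mathcal P$, so by Lemma \ref{lm:stab} it suffices to consider the latter triple.

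Its operator is surjective. Move $t_1$ to $0$. By Lemma \ref{lm:supp}, the kernel consists of the solutions of $tv=I^\beta v$ which vanish for $t<0$. Away from $t=0$ this is a Volterra equation of the second kind, so each solution extends to $(0,\infty)$ with $e^{-ct}v\in L^2$ for some $c$. Then $-\hat v'=q^{-\beta}\hat v$, that is,
\[
\hat v(q)=C\exp\big(-q^{1-\beta}/(1-\beta)\big).
\]
This is the transform of a multiple of a one-sided stable density, which is bounded. Thus the kernel has dimension one.
\end{proof}

\section{The direct problem}\label{sec:direct}

\subsection{The variance in the time domain}

The eigenpairs of $-\partial_{xx}$ with the boundary conditions of \eqref{model} are $\lambda_n=(n-\frac12)^2\pi^2$ and $\varphi_n(x)=\sqrt2\cos(\sqrt{\lambda_n}x)$, $n\ge1$. For bounded $F$ write $F_n=e_{\lambda_n}*F$, so that $|\lambda_nF_n|\le\|F\|_\infty$. The mild solution of \eqref{model} is
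\[
u(x,t)=\sum_nF_n(t)\varphi_n(x)\int_0^1\varphi_n\,dW .
\]
It is the solution of \cite{GLWX} with the Green function expanded in eigenfunctions. Define
\[
\B^x(h,d)=\sum_n\varphi_n(x)^2h_nd_n,\qquad b^x_h=\sum_n\varphi_n(x)^2h_n .
\]
Then $V_F^x:=\mathbb V[u(x,\cdot)]=\B^x(F,F)$, and
\begin{equation}\label{polar}
V^x_G-V^x_F=\B^x(G+F,G-F).
\end{equation}
With $\phi=I^\alpha d$ we have $d_n=\phi-\lambda_n\phi_n$. Therefore
\begin{equation}\label{third}
\B^x(h,d)=\sum_n\varphi_n(x)^2h_n(\phi-\lambda_n\phi_n)=b_h^x\phi-\sum_n\varphi_n(x)^2\lambda_nh_n\phi_n .
\end{equation}

We drop the superscript when $x=0$. Thus $b_F=\theta*F$, where
\[
\theta=2\sum_ne_{\lambda_n}\in L^1(0,\infty),\qquad \Lambda(q):=1/\hat\theta(q)=q^\beta\coth q^\beta .
\]
The multiplier $\Lambda$ maps $X^r$ isomorphically onto $X^{r-\beta}$, and it differs from $\partial^\beta$ by a smoothing operator. By \eqref{ML},
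\begin{equation}\label{theta}
\theta(t)=\int_0^\infty e^{-\rho t}\mu(\rho)\,d\rho\quad\text{with }\mu>0,\qquad\theta(0+)=\infty .
\end{equation}

\subsection{The winding number}

We call $F\in C[0,T]$ \emph{admissible} if $F(0)\ne0$, or if $|F|$ is positive and nondecreasing on some interval $(0,\delta)$. Every smooth function which is not flat at $0$ is admissible. For admissible $F$, neither $F$ nor $b_F$ vanishes on $(0,t_0]$ if $t_0$ is small. From now on $t_0$ is always such a number.

We call $F\in C^\infty[0,T]$ \emph{nondegenerate} if it is admissible, $b_F(T)\ne0$, and $Fb_F'\ne0$ at every zero of $b_F$ in $(0,T)$. Then \eqref{kappa} is a finite sum, equal to $k_+-k_-$ for $(a,f)=(b_F,F)$. It counts with signs the crossings of the real axis by the curve $F+\ii b_F$, a crossing being positive if it is counterclockwise.

The set $\mathcal O$ of nondegenerate $F$ with $F(0)\ne0$ is open in $C^\infty[0,T]$. It is also dense, since it contains $F+c_1+c_2t$ for almost every $(c_1,c_2)$. Indeed, the zeros of $b_{F+c_2t}+c_1\theta*1$ are simple for almost every $c_1$ by Sard's theorem. Moreover, $t(\theta*1)-\theta*t>0$, so the pairs $(c_1,c_2)$ for which $F+c_1+c_2t$ vanishes at one of these zeros lie on a smooth curve.

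\begin{lemma}\label{lm:sturm}
If $F$ is nondegenerate, then $\kappa(F)\ge0$. In particular, the first zero of $b_F$ in $(0,T)$ is positive.
\end{lemma}

\begin{proof}
We use the following theorem of Schwarz \cite{S}. If $y'=Q(t)y$, where $Q$ is continuous and tridiagonal with positive off-diagonal entries, then the number $\mathsf s(y)$ of sign changes among the nonzero components of $y$ is nonincreasing.

By \eqref{theta}, $\theta$ can be approximated in $L^1(0,T)$, and locally uniformly on $(0,T]$, by finite positive combinations $\tilde\theta$ of decaying exponentials. Along such an approximation $c=\tilde\theta(0)\to\infty$. A probability measure with finite support is the spectral measure of a Jacobi matrix. Hence $\tilde\theta(t)=c\,\mathbf e^\top e^{tQ}\mathbf e$, where $\mathbf e$ is the first unit vector and $Q$ is a constant matrix of the above type. Let
\[
y'=Qy+cF\mathbf e,\qquad y(0)=0 .
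\]
Then $y_1=\tilde\theta*F\to b_F$ in $C^1[t_0,T]$. For a good approximation, the zeros of $y_1$ in $[t_0,T]$ thus correspond to those of $b_F$, with the same signs of $Fy_1'$. At each of them $Q_{12}y_2=y_1'-cF$ has the sign of $-F$.

We have $\mathsf s(y(t_0))=0$, because $e^{tQ}$ has positive entries. Where $y_1\ne0$, the term $cF$ can be absorbed in the diagonal, so $\mathsf s(y)$ does not increase. Near a zero of $y_1$, the term $Q_{21}y_1$ can be absorbed in the diagonal of the system for $(y_2,y_3,\dots)$, so $\mathsf s(y_2,y_3,\dots)$ does not increase. Meanwhile the pair $(y_1,y_2)$ gains a sign change at a positive zero and loses one at a negative zero. Hence $0\le\mathsf s(y(T))\le k_+-k_-$. The last assertion follows by decreasing $T$.
\end{proof}

\subsection{Linearization}

For $F\in C^\infty[0,T]$ define
\[
A_Fv=\partial^{1+\alpha}\B(F,\Lambda Iv),\qquad N(g,v)=\partial^\alpha\B(\Lambda g,\Lambda v).
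\]
Let $v\in X^2$ and $G=F+\Lambda Iv$. Since $\partial_t\B(\Lambda Iv,\Lambda Iv)=2\B(\Lambda Iv,\Lambda v)$, applying the injective operator $\partial^{1+\alpha}$ to $V_G-V_F$ shows that
\begin{equation}\label{eq}
V_G=V_F\quad\Longleftrightarrow\quad A_Fv+N(Iv,v)=0 .
\end{equation}

\begin{lemma}\label{lm:struct}
{\rm(i)} $A_Fv=\partial^\beta(b_Fv)-Fv+K_Fv$, where $K_F$ is a causal pseudodifferential operator of order $-\beta$ which depends continuously on $F$.

{\rm(ii)} $N(g,v)=\partial^\beta(gv)-(\Lambda g)v+R(g,v)$, where $R$ is causal and
\[
\|R(g,v)\|_{r+\beta}\lesssim\|g\|_{r^*}\|v\|_r\quad(r\ge0),\qquad\|N(g,v)\|_0\lesssim\|g\|_1\|v\|_1 .
\]
\end{lemma}

\begin{proof}
(i) Put $\phi=\Lambda I^{1+\alpha}v$. Since $2\sum_n\phi_n=I^{1+\alpha}v$, \eqref{third} becomes
\[
\B(F,\Lambda Iv)=b_F\Lambda I^{1+\alpha}v-FI^{1+\alpha}v+2\sum_n(F-\lambda_nF_n)\phi_n .
\]
The symbols $(q^\alpha+\lambda_n)^{-1}$ are bounded in $S^{-\alpha}_{1,0}$, and $\sum\lambda_n^{-1}<\infty$. By \eqref{approx}, the series is an operator of order $-\alpha$ acting on $\phi$, hence of order $-1-\alpha-\beta$ acting on $v$. Apply $\partial^{1+\alpha}$, and commute $b_F$ and $F$ to the right in the first two terms. The errors have order at most $\beta-1\le-\beta$.

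(ii) Let $M_n(q)=\Lambda(q)/(q^\alpha+\lambda_n)$. Its modulus is comparable to $|q|^\beta/(|q|^\alpha+\lambda_n)$, so $|M_n(q)|\lesssim|q|^{-\beta}$ and $\sum_n|M_n(q)|\lesssim1$. The symbol of $N$ is $(p+q)^\alpha m$, where $m=2\sum_nM_n(p)M_n(q)$ satisfies
\[
|m|\lesssim(|p|+|q|)^{-\beta},\qquad(q^\alpha-p^\alpha)m=\Lambda(q)-\Lambda(p).
\]
By the last identity, the symbol of $R$ is
\[
\big[(p+q)^\alpha-q^\alpha+p^\alpha\big]m+\Lambda(q)-(p+q)^\beta .
\]
It is $O(|p||q|^{-\beta})$ for $|p|\le|q|/2$ and $O(|p|^\beta)$ otherwise. Lemma \ref{lm:bil}, applied to $\partial^{r+\beta}R$ and to $N$, gives both estimates.
\end{proof}

If $F$ is nondegenerate, then $A_F$ is the operator of a triple in $\mathcal P$, and $\ind A_F=\kappa(F)$. For small $g\in X^3$, adding $N(g,\cdot)$ changes a triple by the small triple $(g,\Lambda g,R(g,\cdot))$.

\begin{lemma}\label{lm:reg}
Let $A$ be the operator of $(a,f,K)\in\mathcal P$, where $a,f$ are smooth and $K$ has order $-\beta$. There is $\epsilon_0>0$ with the following property. If $r\ge0$, $g\in X^{r^*}$, $\|g\|_3\le\epsilon_0$, $v\in X^r$ and $Av+N(g,v)=0$, then $v\in X^{r+\beta}$ and
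\[
\|v\|_{r+\beta}\le C_r(1+\|g\|_{r^*})\|v\|_r .
\]
In particular, $\ker A\subset X^\infty$ and $\ker A^*\subset\T X^\infty$.
\end{lemma}

\begin{proof}
Let $Pw=\partial^\beta((a+g)w)-(f+\Lambda g)w$. If $\epsilon_0$ is small, then
\begin{equation}\label{apriori}
\|w\|_0\lesssim\|Pw\|_0+\|w\|_{-\beta},\qquad w\in\dom P,
\end{equation}
uniformly in $g$. Otherwise we would find $g_j\to0$ in $X^3$ and unit vectors $w_j$ contradicting Lemma \ref{lm:comp}.

For $0<\eta\le1$ let $E$ be the multiplier $E(q)=q^{r+\beta}(1+\eta q)^{-\beta}$. Then $Ev\in X^0$ and
\[
PEv=-E\big(Kv+R(g,v)\big)-\partial^\beta[E,a+g]v+[E,f+\Lambda g]v .
\]
The following bounds are uniform in $\eta$. The first term is estimated by Lemma \ref{lm:struct}. The terms containing $a$ and $f$ have order at most $r+2\beta-1\le r$. The terms containing $g$ have the symbols $(p+q)^\beta\Delta$ and $\Lambda(p)\Delta$, where $\Delta=E(p+q)-E(q)$. Here $\Delta=O(|p||q|^{r+\beta-1})$ for $|p|\le|q|/2$ and $\Delta=O(|p|^{r+\beta})$ otherwise, so Lemma \ref{lm:bil} applies.

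Thus $\|PEv\|_0\lesssim(1+\|g\|_{r^*})\|v\|_r$, and also $\|Ev\|_{-\beta}\lesssim\|v\|_r$. Use \eqref{apriori} and let $\eta\to0$. The last assertion follows by iteration with $g=0$, and by \eqref{adj}.
\end{proof}

\section{The inverse problem}\label{sec:inverse}

We now turn to the recovery of $F$ from $V_F$. Since $V_{-F}=V_F$, the overall sign is always lost.

\subsection{Uniqueness}

\begin{theorem}\label{tm:pos}
Let $F,G\in C[0,T]$ be nonnegative. If $V_F=V_G$ on $[0,T]$, then $F=G$. If $0\in\supp F$, then in any case
\[
\|I^\alpha(G-F)\|_{C[0,T]}\le\sup_{0<t\le T}\frac{|V_G(t)-V_F(t)|}{\gamma_F(t)},\qquad\gamma_F(t)=2\sum_nF_n(t)\int_t^\infty\lambda_ne_{\lambda_n}(s)\,ds>0 .
\]
\end{theorem}

\begin{proof}
Let $0\in\supp F$, $h=F+G$ and $\phi=I^\alpha(G-F)\ne0$. Let $t>0$ be a maximum point of $|\phi|$. Every number $\phi(t)-\lambda_n\phi_n(t)$ has the sign of $\phi(t)$ and modulus at least $|\phi(t)|\int_t^\infty\lambda_ne_{\lambda_n}$. Since $h_n(t)\ge F_n(t)>0$, the estimate follows from \eqref{polar} and \eqref{third}. For the first assertion, move the origin of time to $\inf\supp(F+G)$ and exchange $F$ and $G$ if necessary.
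\end{proof}

In the next theorem the competing source is an arbitrary continuous function.

\begin{theorem}\label{tm:first}
Let $F$ be admissible.

{\rm(i)} Let $t_1$ be the first zero of $b_F$ in $(0,T]$, or $t_1=T$ if there is none. If $G\in C[0,T]$ and $V_G=V_F$ on $[0,t_1]$, then $G=F$ or $G=-F$ on $[0,t_1]$.

{\rm(ii)} Suppose that $F^2+b_F^2>0$ on $(0,T]$. There is $x_0=x_0(F)>0$ such that, for every $x\in(0,x_0)$, the only $G\in C[0,T]$ with $V_G=V_F$ and $V_G^x=V_F^x$ on $[0,T]$ are $F$ and $-F$.
\end{theorem}

\begin{proof}
We first show that $G$ has no zero in some interval $(0,\delta)$. Since $e_{\lambda_n}>0$, we have $V_G(t)/V_1(t)\to G(0)^2$ as $t\to0$. This settles the case $F(0)\ne0$. In the other case $V_F$ is positive and nondecreasing on some $(0,\delta)$, so $\partial^\alpha V_F\ge0$ there as a distribution. On the other hand,
\begin{equation}\label{energy}
\partial^\alpha V_G+2\lambda_1V_G\le2Gb_G\quad\text{in }\mathcal D'(0,T).
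\end{equation}
For $G\in C_c^\infty(0,\infty)$ this follows from $\partial^\alpha G_n=G-\lambda_nG_n$ and \eqref{alikh} by summation. It extends to continuous $G$ by bounded pointwise approximation. Hence $Gb_G\ge\lambda_1V_F>0$ on $(0,\delta)$.

After changing signs and decreasing $\delta$, both sources are nonnegative on $[0,\delta]$. They agree there by Theorem \ref{tm:pos}. Let $[0,t']$ be the largest interval on which they agree, and put $h=F+G$ and $\phi=I^\alpha(G-F)$. Suppose that $t'<T$ and that $V_G^x=V_F^x$ near $t'$ for some $x\ge0$. By \eqref{third}, for $t>t'$ close to $t'$,
\[
|b_h^x(t)\phi(t)|\le\|h\|_\infty\max_{[t',t]}|\phi|\int_0^{t-t'}\theta(s)\,ds .
\]
Since $t'\in\supp\phi$, this forces $b_h^x(t')=2b_F^x(t')=0$. Taking $x=0$ proves (i).

For (ii) it suffices to show that $b_F$ and $b_F^x$ have no common zero in $(0,T]$ when $x$ is small. We have
\[
\frac{b_F-b_F^x}{x}=\sum_n\frac{2\sin^2(\sqrt{\lambda_n}x)}{x\lambda_n}\,\lambda_nF_n .
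\]
The weights sum to one, by Parseval's identity for the indicator of $(0,x)$, and each of them tends to $0$ with $x$. Also $\lambda_nF_n\to F$ uniformly on $[t_0,T]$. So $-b_F^x/x\to F$ uniformly on the compact set of zeros of $b_F$ in $(0,T]$, where $F\ne0$.
\end{proof}

For sources of finite duration we use the long time behaviour, as was done for deterministic linear problems in \cite{Y}; see also \cite{JK}.

\begin{theorem}\label{tm:pulse}
Let $F$ and $G$ be bounded and vanish for $t>T_0$. If $V_F=V_G$ on a nonempty open subinterval of $(T_0,\infty)$, then $G=F$ or $G=-F$ almost everywhere.
\end{theorem}

\begin{proof}
Suppose that $h=G+F$ and $d=G-F$ are both nonzero. For $t>T_0$, \eqref{ML} gives
\[
h_n(t)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{\rho^\alpha e^{-\rho t}\hat h(-\rho)}{|\lambda_n+\rho^\alpha e^{\ii\pi\alpha}|^2}\,d\rho ,
\]
and the denominator is at least $\lambda_n^2\sin^2\pi\alpha$. Hence $\B(h,d)$ is analytic on $(T_0,\infty)$, and it vanishes there by \eqref{polar}. Let the entire functions $\hat h$ and $\hat d$ vanish at $0$ to the orders $j$ and $l$. By dominated convergence, $t^{j+\alpha+1}\lambda_n^2h_n(t)$ tends boundedly, as $t\to\infty$, to a nonzero limit independent of $n$. The same holds for $d$ with $l$ in place of $j$. Thus $t^{j+l+2\alpha+2}\B(h,d)$ has a nonzero limit, a contradiction.
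\end{proof}

\subsection{Nonuniqueness}

Let
\[
\mathcal M_F=\{G\in C^\infty[0,T]:V_G=V_F\text{ on }[0,T]\},
\]
with the $C^\infty$ topology. We call $F$ \emph{regular} if it is nondegenerate and $A_F$ is surjective for some choice of $t_0$. We first describe $\mathcal M_F$ for regular $F$, and then show that regularity is generic.

\begin{theorem}\label{tm:manifold}
If $F$ is regular, then a neighbourhood of $F$ in $\mathcal M_F$ is homeomorphic to a ball in $\mathbb R^{\kappa(F)}$, with $F$ corresponding to the centre. In particular, $F$ is isolated in $\mathcal M_F$ if and only if $\kappa(F)=0$.
\end{theorem}

\begin{proof}
By Theorem \ref{tm:index}, $\dim\ker A_F=\kappa(F)$. The ball $\mathcal U=\{v\in X^2:\|v\|_2\le\epsilon\}$ is complete in the metric of $X^0$. If $\epsilon$ is small, then for $v\in\mathcal U$ and $\xi\in\ker A_F$ Lemma \ref{lm:stab} gives a unique $w=\Phi_\xi(v)\in X^0$ with
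\[
A_Fw+N(Iv,w)=0,\qquad\Pi w=\xi,
\]
and $\|w\|_0\lesssim\|\xi\|_0$. We apply Lemma \ref{lm:reg} with $r=0,\beta,2\beta,\dots$ as long as $r\le2$, so that $r^*=3$. This gives $\|w\|_2\le C_1\|\xi\|_0$, with $C_1$ independent of $\epsilon$. Hence $\Phi_\xi$ maps $\mathcal U$ into itself for $\|\xi\|_0<\epsilon/C_1$.

If $w_i=\Phi_{\xi_i}(v_i)$ for $i=1,2$, then
\[
A_F(w_1-w_2)+N(Iv_1,w_1-w_2)=-N(I(v_1-v_2),w_2).
\]
Lemmas \ref{lm:stab} and \ref{lm:struct} yield
\[
\|w_1-w_2\|_0\lesssim\epsilon\|v_1-v_2\|_0+\|\xi_1-\xi_2\|_0 .
\]
For small $\epsilon$, the map $\Phi_\xi$ therefore has a unique fixed point $v_\xi\in\mathcal U$. It is a Lipschitz function of $\xi$ with values in $X^0$, and $v_0=0$.

For $r\ge2$ we have $\|Iv_\xi\|_{r^*}=\|v_\xi\|_r$. By Lemma \ref{lm:reg} and induction, the $v_\xi$ are bounded in every $X^r$. By the compact embeddings they depend continuously on $\xi$ in every $X^r$. In view of \eqref{eq}, $\xi\mapsto G_\xi=F+\Lambda Iv_\xi$ is a continuous map into $\mathcal M_F$. It has the continuous left inverse $G\mapsto\Pi\,\partial_t\big(\theta*(G-F)\big)$.

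Conversely, let $G\in\mathcal M_F$ be close to $F$ in $C^3[0,T]$. By Theorem \ref{tm:first}(i), $G=F$ on $[0,t_0]$. Thus $v=\partial_t(\theta*(G-F))$ is small in $X^2$. By \eqref{eq} it is a fixed point of $\Phi_{\Pi v}$, so $G=G_{\Pi v}$.
\end{proof}

\begin{remark}
Some nonuniqueness is present at every nondegenerate $F$ with $\kappa(F)>0$, whether regular or not. If $0\ne v\in\ker A_F$ and $d=\Lambda Iv$, then by \eqref{polar} the smooth sources $F+cd$ and $F-cd$ have the same variance for every $c\in\mathbb R$.
\end{remark}

If $b_F$ has negative zeros, $A_F$ may have a cokernel. To remove it, we use the second variation of the kernel under rapidly oscillating perturbations of $F$.

\begin{lemma}\label{lm:sep}
Let $F$ be nondegenerate, and suppose that $\dim\ker A_G$ is constant for $G$ near $F$. If $v\in\ker A_F$ and $0\ne z\in\ker A_F^*$, then $v=0$ for $t<\sup\supp z$.
\end{lemma}

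\begin{proof}
By Lemma \ref{lm:reg}, $v\in X^\infty$ and $z\in\T X^\infty$. Put $g=Iv$ and $d=\Lambda g$, so that $b_d=g$. The function $Z=\T\partial^{1+\alpha}\T z$ is smooth, and $\sup\supp Z=\sup\supp z$.

\emph{Step 1: a second order identity.} Let $h\in C_c^\infty(J)$ and $H=\Lambda h$. By Lemma \ref{lm:stab} and the hypothesis, for small $\epsilon$ there is $v_\epsilon\in\ker A_{F+\epsilon H}$ with $\Pi v_\epsilon=v$. The quotient $w_\epsilon=(v_\epsilon-v)/\epsilon$ satisfies $A_{F+\epsilon H}w_\epsilon=-A_Hv$ and $\Pi w_\epsilon=0$, so it is bounded in $X^0$. A weak limit point $w$, as $\epsilon\to0$, satisfies $A_Fw=-A_Hv$ and $\Pi w=0$.

By density, $\langle z,A_F\,\cdot\,\rangle$ vanishes on all of $X^0$. Hence $\langle z,A_Hv_\epsilon\rangle=0$ for $\epsilon\ne0$. It follows that $\langle z,A_Hv\rangle=0$, and then that $\langle z,A_Hw\rangle=0$. Put $\zeta=Iw$ and $L_G=IA_G\partial_t=\partial^\alpha\B(G,\Lambda\,\cdot\,)$. By the symmetry of $\B$, we have shown that
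\begin{equation}\label{second}
L_F\zeta=-L_dh,\qquad\Pi\zeta'=0,\qquad\int_JZ\,\B(\Lambda h,\Lambda\zeta)\,dt=0 .
\end{equation}

\emph{Step 2: high frequencies.} Let $\Omega\Subset J$ be an open interval on which $Z$ and $b_F$ do not vanish. Take $h=\chi\cos\omega t$ with $\chi\in C_c^\infty(\Omega)$, and let $\omega\to\infty$. By Lemma \ref{lm:struct}, the symbol of $L_G$ is $b_G(\ii\tau)^\beta-G$ modulo $S^{-\beta}_{1,0}$ for large $|\tau|$. In particular, $L_F$ is elliptic over $\Omega$. A parametrix therefore gives complex amplitudes $\chi_\omega$, supported in a fixed compact subset of $\Omega$, with
\begin{equation}\label{amp}
\chi_\omega=\chi\Big(\frac g{b_F}+\frac{gF-d\,b_F}{b_F^2}(\ii\omega)^{-\beta}\Big)+O(\omega^{-2\beta})\quad\text{in every }C^j,
\end{equation}
such that $\tilde\zeta=-\Re(\chi_\omega e^{\ii\omega t})$ satisfies $\|L_F\tilde\zeta+L_dh\|_1=O(\omega^{-\infty})$. Since $\ker A_F$ consists of smooth functions, $\Pi\tilde\zeta'=O(\omega^{-\infty})$. Lemma \ref{lm:stab} now gives $\|\zeta-\tilde\zeta\|_1=O(\omega^{-\infty})$.

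Recall that $\B(\Lambda h,\Lambda\zeta)=2\sum_n(M_nh)(M_n\zeta)$, and put $m_n=M_n(1+\ii\omega)$. Uniformly in $n$, we have $|M_n'(q)|\lesssim|M_n(q)|/|q|$ and $|M_n(q)|\lesssim|m_n|\,\omega^\beta|q|^\beta$ on $\Re q=1$. Consequently, in $L^2(J)$ and uniformly in $n$,
\[
M_nh=\Re(m_n\chi e^{\ii\omega t})+O(|m_n|/\omega),\qquad M_n\zeta=-\Re(m_n\chi_\omega e^{\ii\omega t})+O(|m_n|/\omega).
\]
It follows that
\[
\int_JZ(M_nh)(M_n\zeta)\,dt=-\frac{|m_n|^2}2\Big(\int_JZ\chi\,\Re\chi_\omega\,dt+O(\omega^{-1})\Big).
\]
Summing over $n$ and using \eqref{second}, we obtain $\int Z\chi\,\Re\chi_\omega\,dt=O(\omega^{-1})$. The leading term of \eqref{amp} gives $\int Z\chi^2g/b_F\,dt=0$ for all $\chi$, so $g=0$ on $\Omega$. As $\Re(\ii^{-\beta})\ne0$, the next term then gives $d=0$ on $\Omega$.

\emph{Step 3: memory.} Let $t'=\inf\Omega$. The function $\int_0^{t'}\theta(t-s)d(s)\,ds$ is analytic for $t>t'$, and on $\Omega$ it equals $g=0$. By \eqref{theta},
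\[
\int_0^\infty e^{-\rho t}\mu(\rho)\int_0^{t'}e^{\rho s}d(s)\,ds\,d\rho=0\qquad\text{for all }t>t'.
\]
Using the injectivity of the Laplace transform twice, we get $d=0$, and hence $v=0$, for $t<t'$. Finally, $\Omega$ can be chosen arbitrarily close to $\sup\supp Z$.
\end{proof}

\begin{theorem}\label{tm:generic}
The regular sources contain an open and dense subset of $C^\infty[0,T]$. They also include every nondegenerate $F$ for which $b_F$ has no negative zero, and in particular every nondegenerate $F$ for which $b_F$ has exactly one zero in $(0,T)$.
\end{theorem}

\begin{proof}
The second sentence follows from Theorem \ref{tm:index} and Lemma \ref{lm:sturm}. The regular elements of $\mathcal O$ form an open set by Lemma \ref{lm:stab}. To prove density, let $U\subset\mathcal O$ be open and nonempty. We may assume that $b_F$ has zeros for all $F\in U$. After shrinking $U$, there are points $t_0=s_0<s_1<\dots<s_\nu=T$ such that, for all $F\in U$, $F$ has no zero in $[0,t_0]$, $b_F(s_j)\ne0$, and $b_F$ has exactly one zero in each $(s_{j-1},s_j)$.

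Let $A_F^j$ be the operator induced on $(t_0,s_j)$. The integers $\dim\ker A_F^j$ are upper semicontinuous in $F$ by Lemma \ref{lm:stab}, so we may shrink $U$ until all of them are constant. We claim that every $A^j_F$ with $F\in U$ is surjective. For $j=1$ this is known.

Suppose that $A_F^{j-1}$ is surjective and that $0\ne z\in\ker(A_F^j)^*$. Then $\sup\supp z>s_{j-1}$, for otherwise $z$ would annihilate the range of $A_F^{j-1}$. By \eqref{snake} and Theorem \ref{tm:index}, the zero in $(s_{j-1},s_j)$ is negative. By Lemma \ref{lm:sturm}, $\ind A_F^j\ge0$, so there is $0\ne v\in\ker A_F^j$. Lemma \ref{lm:supp} gives $\inf\supp v<s_{j-1}$. This contradicts Lemma \ref{lm:sep} on $[0,s_j]$, and the claim follows by induction.
\end{proof}

In particular, the time $t_1$ in Theorem \ref{tm:first}(i) is sharp for every nondegenerate source. If the observation ends after the first zero of $b_F$ and before the second, then $F$ lies on a curve of smooth sources with the same variance.

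\section{Examples}\label{sec:ex}

\subsection{A harmonic source}

Let $F(t)=\sin t$, which is the first test source of \cite{GLWX} without its damping factor. Put
\[
c(t)=\int_0^t\theta(r)\cos r\,dr,\qquad s(t)=\int_0^t\theta(r)\sin r\,dr .
\]
Since $\theta$ is positive and strictly decreasing, $s(t)>0$ for $t>0$. We have
\[
b_F=c\sin t-s\cos t,\qquad Fb_F'-F'b_F=s>0 .
\]
Hence every zero of $b_F$ is simple and positive. The values $b_F(j\pi)=(-1)^{j+1}s(j\pi)$ alternate in sign, and $b_F/F$ increases between consecutive multiples of $\pi$. So $b_F$ has exactly one zero in each interval $(j\pi,(j+1)\pi)$ with $j\ge1$, and none in $(0,\pi]$. For $T=(k+1)\pi$ and every $\alpha\in(0,1)$, the set $\mathcal M_F$ is thus a $k$-dimensional manifold near $F$.

By \eqref{snake}, each element of $\ker A_F$ extends from one such interval to the next. Therefore there is a nonzero $d\in C^\infty[0,\infty)$, vanishing on $[0,\pi]$, such that $\sin t+d$ and $\sin t-d$ have the same variance for all $t>0$.

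\subsection{Uniqueness lost and regained}

Let $F=1-c\psi$, where $\psi\in C_c^\infty(0,T)$ is nonnegative and nonzero. Then $b_F=(1-c\varrho)\,\theta*1$ with $\varrho=(\theta*\psi)/(\theta*1)$. The function $\varrho$ vanishes near $0$ and strictly decreases near $T$. For $c=c_0:=1/\max\varrho$, the function $b_F$ is nonnegative, and its zeros in $(0,T]$ form a nonempty compact subset of $(0,T)$. The expansion
\[
\Lambda(q)=1+2\sum_{n\ge1}\frac{q^\alpha}{q^\alpha+n^2\pi^2}
\]
and \eqref{approx} show that $F=-2\sum_nn^2\pi^2e_{n^2\pi^2}*b_F<0$ on this set.

Now take $c$ slightly larger than $c_0$, with $1/c$ a regular value of $\varrho$. Then $b_F$ has a positive even number of zeros $t_1<t_2<\cdots$, all simple, and $F<0$ at each of them. Their types alternate, so $\kappa(F)=0$. By Theorem \ref{tm:generic}, a small perturbation makes $F$ regular and preserves these properties. This source is determined up to sign if the observation ends before $t_1$. It lies on a curve of sources with the same variance if the observation ends in $(t_1,t_2)$. It is locally determined again if the observation continues until $T$.

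\section{Conclusion}\label{sec:con}

For the model \eqref{model}, the variance in the time domain determines nonnegative sources and, up to sign, sources that have been switched off. The Fourier modulus determines neither class. For a generic smooth source that is still acting, the local ambiguity has finite dimension, equal to the net number of half turns of $F+\ii b_F$, and a second sensor near the boundary removes it.

Our description of $\mathcal M_F$ is local. We do not know whether a generic source with $\kappa(F)=0$ is determined globally when $b_F$ has zeros. The uniqueness proofs rely on the positivity of the Mittag--Leffler kernels and on the independence of the modes of the noise. The first fails for $\alpha\in(1,2)$ and the second for fractional noise, so the models of \cite{FYLW} need other arguments. Numerical reconstruction across the zeros of $b_F$ also remains to be studied.

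\end{document}
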